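\documentclass[12pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Gram}{Gram}
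\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{A critical moment for the test error of\\ infinitesimal gradient boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean squared error of population infinitesimal gradient boosting never increases. We ask what happens to the higher moments of the error, and we find a phase transition. Consider independent covariates, trees of depth $d$ and a bounded interaction of order $d$. The error tends to zero in $L^q$ if $q$ is smaller than $q_d=2/(1-\sin\frac{\pi}{2d})$, and it can be arbitrarily large if $q$ is larger. Thus $q_1=\infty$, $q_2=4+2\sqrt2$ and $q_3=4$. This holds for completely random trees and, under a symmetry assumption, for softmax trees with any parameters. For completely random trees and $q_k<q<q_{k-1}$, $k\leq d$, the worst-case error up to time $t$ is $\exp(\Theta(t^{1/(k+1)}))$. One explicit noiseless XOR problem attains all these exponents. We deduce the critical integrability of the density ratio for convergence under covariate shift.
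\end{abstract}

\textbf{Keywords:} gradient boosting, softmax gradient tree, $L^q$ stability, covariate shift, imaginary powers.

\textbf{MSC 2020 subject classifications:} primary 62G08; secondary 47A60, 47D07.

\tableofcontents

\section{Introduction}

Gradient boosting \citep{F01} builds a predictor by repeatedly fitting a shallow tree to the current residuals. In regression each tree only averages residuals over its leaves, an operation that contracts every $L^q$ norm. One therefore expects boosted trees to behave tamely at atypical inputs. \citet{JCS24}, for instance, use the predictable behavior of tree kernels at such inputs to explain part of the advantage of boosting over neural networks on tabular data.

The theory, on the other hand, mostly controls the loss that the algorithm minimizes. This is the case for the spectral analysis of \citet{BY03} and for the consistency results of \citet{B04} and \citet{ZY05}. A convenient model for finer questions is infinitesimal gradient boosting, the limit of small learning rates constructed by \citet{DDa}. Its population version was introduced by \citet{DDb}. They show that the test error is non-increasing and that, in regression, the predictor converges weakly in $L^2$, and strongly for completely random trees. Their control of the supremum norm comes from Gr\"onwall's lemma and is exponential in time. More recently, \citet{DDc} obtained a functional central limit theorem on bounded time intervals. We know of no result on the long-time behavior of this flow in $L^q$ for $q>2$.

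The question studied here is whether boosting keeps the higher moments of its error under control. By duality, this amounts to asking whether the mean squared error remains small when the test distribution gives more weight to rare inputs. The answer depends on the moment. We exhibit two independent covariates with a bounded density such that, for the noiseless response
\[
Y=\sign(X_1-\tfrac12)\,\sign(X_2-\tfrac12)
\]
and completely random trees of depth two, \emph{the sixth moment of the error tends to zero and the seventh is unbounded}. The seventh moment even reaches $\exp(t^{1/3-o(1)})$ along a sequence of times. Overfitting plays no role, since the sample is infinite, and the target is itself a tree of depth two.

We determine the critical moment at every depth, and the speed of the explosion beyond it. The mechanism is the following. On interactions of order $d$, the linear part of the dynamics is a tensor product of $d$ one-dimensional operators. Each factor has positive spectrum in $L^2$. In $L^q$ it behaves as if its spectrum filled a sector of half-angle $\arcsin(1-2/q)$. The angles add up in the product, and stability is lost when their sum exceeds $\pi/2$.

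The proofs draw on several known ideas. The angle $\arcsin(1-2/q)$ is that of the multiplier theorem of \citet{CD17} for symmetric contraction semigroups, which is our main external input. We pass from imaginary powers to products as in \citet{PS90}, using transference \citep{CW76}. The link between trees and Markov semigroups is a formula for the mean projection under determinantal sampling, known in finite dimension \citep{MDK20,DKM20}, which we use with a complex parameter. The lower bounds rest on approximate eigenfunctions, a standard tool for non-normal dynamics \citep{TE05}. Finally, the observation that randomized split selection becomes asymptotically uniform appears, for a related finite-sample algorithm, in \citet{UBP23}.

Section~\ref{sec:main} describes the model and states the results, together with the cases that they leave open. Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:proofs} derives the main results from them. The tools are proved in Appendix~\ref{sec:appendix}.

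\section{Setting and main results}\label{sec:main}

\subsection{Setting and notation}

\textbf{Regression framework.} Let $\P$ be the law of $(X,Y)\in[0,1]^p\times\mathbb{R}$, with $\E[Y^2\mid X]$ bounded, and let $F^*(x)=\E[Y\mid X=x]$. The loss is $\frac12(y-z)^2$ throughout. We write $\norm{\cdot}_q$ for the norm of $L^q=L^q(\P_X)$ and $q'$ for the conjugate exponent of $q$. Functions may be complex valued, and $\langle f,g\rangle=\int fg\,\rmd\P_X$ is \emph{bilinear}. The operator $f\otimes f$ maps $g$ to $\langle g,f\rangle f$.

\medskip\noindent
\textbf{Softmax trees.} The parameters are the depth $d\geq1$, the number of proposals $K\geq 1$ and $\beta\in[0,\infty)$. A pair $(j,u)\in\{1,\dots,p\}\times[0,1]$ divides a box $A$ into $A_0$ and $A_1$ by cutting its $j$th side at relative position $u$. Given an error function $G=F-F^*$, the score of this split is
\[
\Delta_G(j,u;A)=\frac{\langle G,\1_{A_0}\rangle^2}{\P_X(A_0)}+\frac{\langle G,\1_{A_1}\rangle^2}{\P_X(A_1)},\qquad 0/0=0.
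\]
To split a box, one draws $K$ independent uniform pairs and selects one of them with probability proportional to $e^{\beta\Delta_G}$. Starting from $[0,1]^p$ and recursing to depth $d$ gives a splitting scheme $\xi=(j_v,u_v)_v$, indexed by the internal nodes $v$ of the tree. Its law is denoted by $Q_G$. For $\beta=0$ the splits are independent and uniform; the tree is then called completely random, and its law is $Q_0$. In general,
\begin{equation}\label{eq:RN}
\frac{\rmd Q_G}{\rmd Q_0}(\xi^1)=\int\prod_v\frac{K\exp(\beta\Delta_G(j_v^1,u_v^1;A_v))}{\sum_{l=1}^K\exp(\beta\Delta_G(j_v^l,u_v^l;A_v))}\,Q_0(\rmd\xi^2)\cdots Q_0(\rmd\xi^K),
\end{equation}
where $A_v$ is the box of $\xi^1$ at node $v$ \citep[Section~3.1]{DDb}.

\medskip\noindent
\textbf{Population boosting.} Let $\Pi_\xi$ be the conditional expectation, under $\P_X$, given the partition into the leaves of $\xi$. The population flow $(\hat F_t)_{t\geq0}$ and its error $G_t=\hat F_t-F^*$ are defined by
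\begin{equation}\label{eq:flow}
\frac{\rmd}{\rmd t}G_t=-\int\Pi_\xi G_t\;Q_{G_t}(\rmd\xi),\qquad \hat F_0=\E[Y].
\end{equation}
The vector field is locally Lipschitz in $L^\infty$, and the solution exists for all times \citep[Proposition~3.4 and Lemma~2.12]{DDb}.

\medskip\noindent
\textbf{Critical exponents.} For $q\in[2,\infty]$ and $k\geq1$ we put
\[
\phi_q=\arcsin\Big(1-\frac2q\Big),\qquad q_k=\frac{2}{1-\sin\frac{\pi}{2k}},
\]
so that $q<q_k$ if and only if $k\phi_q<\pi/2$. The sequence $(q_k)$ decreases to $2$, and
\[
q_1=\infty,\quad q_2=4+2\sqrt2\approx6.83,\quad q_3=4,\quad q_4\approx3.24,\quad q_5\approx2.89,\quad q_6\approx 2.70.
\]

\subsection{Assumptions}

\begin{assumption}\label{ass:indep}
The covariates are independent, with arbitrary laws $\mu_1,\dots,\mu_p$, and $|F^*|\leq1$.
\end{assumption}

Under this assumption $L^2$ has the orthogonal ANOVA decomposition $\bigoplus_JV_J$, $J\subset\{1,\dots,p\}$. Here $V_J$ consists of the functions of $x_J$ whose integral in $x_j$ vanishes for every $j\in J$. When $d\leq p$, the space
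\[
V=\bigoplus_{|J|=d}V_J
\]
contains the interactions that depth $d$ can learn and depth $d-1$ cannot. The second assumption places the error in $V$ and keeps it there.

\begin{assumption}\label{ass:order}
We have $d\leq p$ and $F^*-\E[Y]\in V$, and one of the following conditions holds:
\begin{enumerate}[(a)]
\item $\beta=0$;
\item $d=1$;
\item $F^*$ is a function of $x_J$ with $|J|=d$, and for each $j\in J$ the reflection $x_j\mapsto1-x_j$ preserves $\mu_j$ and changes the sign of $F^*$.
\end{enumerate}
\end{assumption}

\begin{example}\label{ex:xor}
For $d=1$, Assumption~\ref{ass:order} says that $F^*$ is additive. For any $d\leq p$, $K$ and $\beta$, it holds if the marginals are symmetric about $1/2$ and $F^*$ is a multiple of
\[
\mathrm{XOR}(x)=\prod_{j=1}^d\sign(x_j-\tfrac12).
\]
We single out one symmetric law $\mu^\star$. The logit of its distribution function is continuous on $(0,1)$ and has slope $c_n=2^{4^n}$ on $(1-2^{-n},1-2^{-n-1})$, $n\geq1$. This law is piecewise logistic, and its density is bounded and positive on $(0,1)$.
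\end{example}

\subsection{The critical moment}

Fix $p\geq d$, $K$ and $\beta$, and define the worst-case error up to time $t$ by
\[
W_q(t)=\sup_{\P}\,\sup_{s\leq t}\,\norm{\hat F_s-F^*}_q,
\]
where $\P$ ranges over the laws satisfying Assumptions~\ref{ass:indep} and~\ref{ass:order}. Monotonicity of the test error gives $W_2\leq1$. Unless stated otherwise, $C$ denotes a positive constant that depends only on $p,d,K,\beta$ and $q$, and that may change from line to line.

\begin{theorem}\label{thm:threshold}
Let $d\leq p$, and let $K$ and $\beta$ be arbitrary.
\begin{enumerate}[(i)]
\item If $2\leq q<q_d$, then $W_q$ is bounded. Moreover $\hat F_t\to F^*$ in $L^q$ whenever Assumptions~\ref{ass:indep} and~\ref{ass:order} hold.
\item If $q_d<q\leq\infty$, then $W_q(t)\to\infty$.
\end{enumerate}
\end{theorem}

Each of the exponents $q_{d-1},\dots,q_2$ marks a further transition, at which the explosion accelerates.

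\begin{theorem}\label{thm:speed}
Let $2\leq k\leq d\leq p$. The following bounds hold for all large $t$.
\begin{enumerate}[(i)]
\item For any $K$ and $\beta$, if $q_k<q\leq\infty$, then $W_q(t)\geq\exp(t^{1/(k+1)}/C)$.
\item For $\beta=0$, if $2\leq q<q_{k-1}$, then $W_q(t)\leq\exp(Ct^{1/(k+1)})$. Also $W_\infty(t)\leq\exp(Ct^{1/3}\log t)$.
\end{enumerate}
In particular, $\log W_q(t)\asymp t^{1/(k+1)}$ when $\beta=0$ and $q_k<q<q_{k-1}$.
\end{theorem}

The laws used in (i) are ordinary ones: $k$ covariates are logistic with a small scale, clipped to $[0,1]$, and the others are binary. The scale depends on $t$, however. The next result shows the same transitions along a single trajectory.

\begin{theorem}\label{thm:single}
Let $2\leq d\leq p$ and $\beta=0$. Let the covariates be independent with law $\mu^\star$, and let $Y=\mathrm{XOR}(X)$. Then $\norm{\hat F_t-F^*}_q\to0$ for $q<q_d$, whereas
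\[
\limsup_{t\to\infty}\frac{\log\log\big(e+\norm{\hat F_t-F^*}_q\big)}{\log t}=\frac1{k+1}\qquad\text{for } q_k<q<q_{k-1},\ 2\leq k\leq d.
\]
\end{theorem}

\subsection{Consequences and limitations}

The critical moment translates into a critical amount of covariate shift.

\begin{corollary}\label{cor:shift}
Let $r_d=1/\sin\frac\pi{2d}$, and let $w$ denote a probability density with respect to $\P_X$.
\begin{enumerate}[(i)]
\item Under Assumptions~\ref{ass:indep} and~\ref{ass:order}, if $w\in L^r$ for some $r>r_d$, then $\int(\hat F_t-F^*)^2w\,\rmd\P_X\to0$.
\item In the setting of Theorem~\ref{thm:single}, for each $r\in(1,r_d)$ there is a density $w\in L^r$ for which this integral is unbounded in $t$.
\end{enumerate}
\end{corollary}

Since $r_2=\sqrt2$ and $r_3=2$, a finite $\chi^2$ divergence between the test and training laws is enough at depth two, and is not enough at depth four.

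Trees that are deeper than the dimension do not remove the instability.

\begin{proposition}\label{prop:deep}
Let $d>p\geq2$ and $q>q_p$, and let $K$ and $\beta$ be arbitrary. The supremum of $\norm{\hat F_t-F^*}_q$ over $t\geq0$ and over the laws satisfying Assumption~\ref{ass:indep} is infinite.
\end{proposition}

\begin{remark}
At a fixed time, the flow $\hat F^n_t$ trained on $n$ observations converges uniformly to $\hat F_t$, almost surely \citep[Theorem~2.13]{DDb}. The large errors above are therefore also made on all sufficiently large finite samples.
\end{remark}

\begin{remark}
Without independence no moment beyond the second is uniformly controlled, even for $d=1$. The reason is static: the additive projection $\mathcal P_1F^*$, which is the limit of $\hat F_t$, can itself be large. Take $3N+2$ points $o,c_0$ and $a_n,b_n,c_n$, $1\leq n\leq N$. Let three covariates have the level sets $\{a_n,c_n\}$, $\{b_n,c_n\}$ and $\{c_{n-1},a_n,b_n\}$ respectively, each with one more level set for the remaining points. The signed measures with zero marginals are the multiples of $m$, where $m(c_n)=2^{-n}$, $m(a_n)=m(b_n)=-2^{-n}$ and $m(o)=-2^{-N}$. For $\P_X=m^2/2$, the orthogonal complement of the additive functions is spanned by $1/m$. If $F^*=\1_{\{c_0\}}$, then $F^*-\mathcal P_1F^*=1/((3N+2)m)$. Its $L^q$ norm is at least $2^{N(1-2/q)-1/q}/(3N+2)$, which is unbounded in $N$ for every $q>2$.
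\end{remark}

Our results leave three things open. We do not decide what happens at $q=q_k$, $k\geq2$. Theorem~\ref{thm:speed}(ii) and Theorem~\ref{thm:single} are proved for $\beta=0$ only. Finally, the upper bounds concern interactions of order exactly $d$. For $\beta=0$ the ANOVA components evolve separately, so these bounds apply to the component in $V$ of the error for \emph{any} bounded $F^*$, but they say nothing about components of lower order. We expect the latter to be no worse.

\begin{conjecture}
Under Assumption~\ref{ass:indep} alone, $\hat F_t$ converges in $L^q$ for every $q<q_{\min(d,p)}$.
\end{conjecture}

\section{Preliminaries}\label{sec:prelim}

Assumption~\ref{ass:indep} is in force from now on. The statements of this section are proved in Appendix~\ref{sec:appendix}.

\subsection{The linear part of the dynamics}

Let $\cL=\int\Pi_\xi\,Q_0(\rmd\xi)$, so that $G_t=e^{-t\cL}G_0$ when $\beta=0$. For a law $\mu$ on $[0,1]$, let $L_n$ be the same operator in dimension one and at depth $n$. Then $L_0=E$ is the projection on the constants, and $L_1=E+B$, where $B$ is the \emph{stump operator}
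\begin{equation}\label{eq:B}
B=\int_0^1h_u\otimes h_u\,\rmd u,\qquad h_u=\frac{\1_{(u,1]}-\mu((u,1])}{\sqrt{\mu([0,u])\,\mu((u,1])}}.
\end{equation}
We set $h_u=0$ if the denominator vanishes. For $\mu=\mu_j$ we write $L_{j,n}$ and $B_j$. The operator $B_J=\bigotimes_{j\in J}B_j$ acts on $V_J$. For a function of $B_J$, the symbol $\norm{\cdot}_q$ denotes the operator norm on $V_J\cap L^q$. By Fubini's theorem, the norm of a tensor product is at most the product of the norms.

\begin{lemma}\label{lem:product}
We have
\begin{equation}\label{eq:product}
\cL=\sum_{n_1+\dots+n_p=d}\frac{d!\,p^{-d}}{n_1!\cdots n_p!}\;L_{1,n_1}\otimes\dots\otimes L_{p,n_p}.
\end{equation}
Each $V_J$ is invariant under $\cL$. If $|J|=d$, then $\cL=a_0B_J$ on $V_J$, where $a_0=d!/p^d$.
\end{lemma}

Softmax selection is a perturbation of $\cL$ that is integrable in time, in all the $L^q$ norms at once.

\begin{lemma}\label{lem:softmax}
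The error satisfies $\frac{\rmd}{\rmd t}G_t=-\cL G_t+R_t$, where
\[
\norm{R_t}_q\leq\omega(t)\norm{G_t}_q\quad(1\leq q\leq\infty),\qquad\int_0^\infty\omega(t)\,\rmd t\leq C\beta\norm{G_0}_2^2.
\]
Under Assumption~\ref{ass:order}, both $G_t$ and $R_t$ belong to $V$ for all $t$.
\end{lemma}

\subsection{The stump operator in $L^q$}

The next two results hold uniformly over the marginal laws.

\begin{lemma}\label{lem:fredholm}
On the centered functions of $L^2(\mu)$, the operator $B$ is self-adjoint, and its eigenvalues $b_i$ are positive with $\sum_ib_i\leq1$. Let $D(z)=\prod_i(1+zb_i)$.
\begin{enumerate}[(i)]
\item If $z\in\mathbb{C}$, $D(z)\neq0$ and $2\leq q\leq\infty$, then $\norm{(I+zB)^{-1}}_q\leq2e^{|z|}/|D(z)|$.
\item Let $\mathcal A=B^{-1}$ on centered functions and $\mathcal A=0$ on constants. Then $(e^{-s\mathcal A})_{s\geq0}$ is a symmetric Markov semigroup.
\end{enumerate}
\end{lemma}

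\begin{proposition}\label{prop:sector}
Let $J\neq\varnothing$, $2\leq q<\infty$ and $\alpha_0\geq0$ satisfy $|J|\phi_q+\alpha_0<\pi/2$. Then $\norm{\exp(-\zeta B_J)}_q\leq C$ for all $\zeta\neq0$ with $|\arg\zeta|\leq\alpha_0$, where $C$ depends only on $|J|$, $q$ and $\alpha_0$.
\end{proposition}

\subsection{Approximate eigenfunctions for logistic covariates}\label{sec:quasi}

Let $Z$ be a standard logistic variable. Let $\kappa\leq1$ be an even probability density on $\mathbb{R}$, positive on an open interval and zero elsewhere. We denote by $\mu_\kappa$ the law of $g(Z)$, where $g(y)=\int_{-\infty}^y\kappa$. It is symmetric about $1/2$. The choice $\kappa=c^{-1}\1_{(-c/2,c/2)}$ gives the law of $\frac12+Z/c$ clipped to $[0,1]$.

A long interval on which $\kappa$ is constant produces complex approximate eigenvalues of $B$ in $L^{q'}$, with any argument smaller than $\phi_q$.

\begin{lemma}\label{lem:quasi}
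Let $2<q\leq\infty$ and $0<\alpha<\phi_q$. Put $\lambda=2e^{i\alpha}/\cos\alpha$ and $\epsilon_0=\frac12(\sin\phi_q-\sin\alpha)$. Suppose that $\kappa(y)=1/c$ for $a<|y|<b$, where $0\leq a\leq b-1$, and let $N=(1+ca)e^{a\sqrt c}$. For $\mu=\mu_\kappa$ there is a bounded centered function $f$ such that
\[
\langle f,\sign(\cdot-\tfrac12)\rangle=1,\qquad\norm{f}_{q'}\leq CN,\qquad\norm{cBf-\lambda f}_{q'}\leq CNe^{-\epsilon_0(b-a)},
\]
where $C$ depends only on $q$ and $\alpha$.
\end{lemma}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:threshold}(i)}

Since $d\phi_q<\pi/2$, Lemma~\ref{lem:product} and Proposition~\ref{prop:sector} bound $e^{-t\cL}$ on $V_J\cap L^q$ for $|J|=d$, uniformly in $t$ and in the marginals. The projection on $V_J$ is a tensor product of operators $E$ and $I-E$, so its norm on $L^q$ is at most $2^d$. Hence $\norm{e^{-t\cL}G}_q\leq C\norm{G}_q$ for $G\in V$. By Lemma~\ref{lem:softmax},
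\begin{equation}\label{eq:duhamel}
G_t=e^{-t\cL}G_0+\int_0^te^{-(t-s)\cL}R_s\,\rmd s,
\end{equation}
with $G_0,R_s\in V$. Thus $\norm{G_t}_q\leq C\norm{G_0}_q+C\int_0^t\omega(s)\norm{G_s}_q\,\rmd s$. As $|G_0|\leq2$ and $\int\omega\leq C$, Gr\"onwall's lemma shows that $W_q$ is bounded.

On $V$ the operator $\cL$ is positive and injective, so $e^{-t\cL}\to0$ strongly in $L^2$. Since $\int_0^\infty\norm{R_s}_2\,\rmd s<\infty$, dominated convergence in~\eqref{eq:duhamel} gives $\norm{G_t}_2\to0$. Interpolation with the bound in $L^{\tilde q}$, for some $\tilde q\in(q,q_d)$, gives $\norm{G_t}_q\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:speed}(i) and of Theorem~\ref{thm:threshold}(ii)}\label{sec:lower}

We test the error against an approximate eigenfunction whose eigenvalue has negative real part.

\begin{lemma}\label{lem:test}
Let $2\leq q\leq\infty$, $\Phi\in L^2$ and $\Lambda\in\mathbb{C}$, with $\gamma=-\Re\Lambda>0$. For all $T>0$,
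\begin{align*}
|\langle G_0,\Phi\rangle|\leq{}& e^{-\gamma T}\norm{G_T}_q\norm{\Phi}_{q'}\\
&+\int_0^Te^{-\gamma t}\norm{G_t}_q\big(\norm{\cL\Phi-\Lambda\Phi}_{q'}+\omega(t)\norm{\Phi}_{q'}\big)\,\rmd t.
\end{align*}
\end{lemma}

\begin{proof}
By symmetry of $\cL$, the derivative of $e^{\Lambda t}\langle G_t,\Phi\rangle$ is $e^{\Lambda t}(\langle G_t,\Lambda\Phi-\cL\Phi\rangle+\langle R_t,\Phi\rangle)$. Integrate over $[0,T]$ and apply H\"older's inequality.
\end{proof}

Let $q>q_k$. We can fix $\alpha$ such that
\begin{equation}\label{eq:alpha}
\frac{\pi}{2k}<\alpha<\min\Big(\phi_q,\frac\pi k\Big),
\end{equation}
and then the number $\lambda$ of Lemma~\ref{lem:quasi} satisfies $\Re\lambda^k<0$.

Let $c\geq2$. Give the first $k$ covariates the law $\mu_\kappa$ with $\kappa=c^{-1}\1_{(-c/2,c/2)}$. Let $f$ be provided by Lemma~\ref{lem:quasi} with $a=0$ and $b=c/2$, so that $N=1$. Let the other covariates be uniform on $\{0,1\}$. For them, $\sign(\cdot-\frac12)$ is an eigenfunction of $B$ with eigenvalue $1$. Take $Y=\delta\,\mathrm{XOR}(X)$ with $0<\delta\leq1$, so that both assumptions hold, and put
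\[
\Phi(x)=\prod_{j\leq k}f(x_j)\prod_{k<j\leq d}\sign(x_j-\tfrac12),\qquad\Lambda=a_0(\lambda/c)^k.
\]
Then $\langle G_0,\Phi\rangle=-\delta$ and $\norm{\Phi}_{q'}\leq C$. Also $\gamma=\gamma_0c^{-k}$, where $\gamma_0>0$ does not depend on $c$. We use Lemma~\ref{lem:product} and replace the factors $cBf$ by $\lambda f$ one at a time. This gives
\begin{equation}\label{eq:telescope}
\norm{\cL\Phi-\Lambda\Phi}_{q'}\leq Cc^{-k}N^ke^{-\epsilon_0(b-a)}.
\end{equation}
With $T=c^{k+1}$, Lemmas~\ref{lem:test} and~\ref{lem:softmax} yield
\begin{equation}\label{eq:balance}
\delta\leq C\big(e^{-\gamma_0c}+e^{-\epsilon_0c/2}+\delta^2\big)\sup_{t\leq T}\norm{G_t}_q.
\end{equation}
Let $\epsilon_1=\min(\gamma_0,\epsilon_0/2)$ and choose $\delta=e^{-\epsilon_1c/2}$. We obtain $W_q(c^{k+1})\geq e^{\epsilon_1c/2}/C$ for all $c\geq2$, which proves Theorem~\ref{thm:speed}(i). The case $k=d$ gives Theorem~\ref{thm:threshold}(ii).\qed

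\subsection{Proof of Theorem~\ref{thm:speed}(ii)}

By Lemma~\ref{lem:product} it suffices to bound $\norm{\exp(-\tau B_J)}_q$ for $|J|=d$. Since $\norm{B_j}_q\leq2$, we may assume $\tau\geq1$. We cut the spectrum of each factor near $1/R$, where $R=\tau^{1/(k+1)}$. The large eigenvalues will be treated as almost real scalars. A product with $k$ or more small eigenvalues will be too small to cause much growth.

\medskip\noindent
\textbf{Choice of contours.} For every $b>0$,
\[
\frac1R\int_R^{2R}\log^-|1-br|\,\rmd r\leq32\,bR.
\]
Indeed, if $bR\leq1/4$ the integrand is at most $4bR$. Otherwise the left side is at most $(bR)^{-1}\int_0^2\log^-|1-x|\,\rmd x=2/(bR)$. Summing over the eigenvalues $b_i$ of $B_j$, we find $r_j\in[R,2R]$ such that $\prod_i|1-b_ir_j|\geq e^{-32R}$.

Let $0<\epsilon\leq1/d$. Let $\Gamma_j^0$ be the circle $|z|=1/r_j$, and let $\Gamma_j^1$ be the boundary of $\{1/r_j<|z|<2,\ |\arg z|<\epsilon\}$. Each eigenvalue of $B_j$ lies inside exactly one of these two contours. On them, $\prod_i|1-b_i/z|$ has the following lower bounds:
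\begin{itemize}
\item $e^{-32R}$ when $|z|=1/r_j$, by the choice of $r_j$;
\item $e^{-1}$ when $|z|=2$, because $1-b_i/2\geq e^{-b_i}$;
\item $(e^{-1}\sin\epsilon)^{4R}$ on the two radial segments, because $\sum_ib_i/|z|\leq 2R$ and $|1-xe^{\pm i\epsilon}|\geq\max(1-x,\sin\epsilon)\geq(e^{-1}\sin\epsilon)^{2x}$ for $x\geq0$.
\end{itemize}
Lemma~\ref{lem:fredholm}(i), applied at $-1/z$, therefore gives
\begin{equation}\label{eq:resolvent}
\norm{(z-B_j)^{-1}}_q\leq\epsilon^{-CR},\qquad z\in\Gamma_j^0\cup\Gamma_j^1.
\end{equation}
The spectral projection $P_j=\frac1{2\pi i}\oint_{\Gamma_j^0}(z-B_j)^{-1}\rmd z$ obeys the same bound.

\medskip\noindent
\textbf{Decomposition of the semigroup.} Cauchy's formula, applied on products of eigenfunctions, shows that $\exp(-\tau B_J)=\sum_{S\subset J}T_S$, where
\[
T_S=\frac1{(2\pi i)^d}\oint\!\cdots\!\oint\exp\Big(-\tau\prod_{j\in J}z_j\Big)\bigotimes_{j\in J}(z_j-B_j)^{-1}\prod_{j\in J}\rmd z_j.
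\]
Here $z_j$ runs over $\Gamma_j^0$ if $j\in S$ and over $\Gamma_j^1$ otherwise.

If $|S|\geq k$, then $|\tau\prod z_j|\leq2^d\tau R^{-k}=2^dR$, and~\eqref{eq:resolvent} gives $\norm{T_S}_q\leq\epsilon^{-CR}$.

If $|S|<k$, we integrate first in the variables $(z_j)_{j\in S}$. This produces the operator $\exp(-\zeta B_S)\bigotimes_{j\in S}P_j$, where $B_\varnothing=1$ and $\zeta=\tau\prod_{j\in J\setminus S}z_j$. Hence
\begin{equation}\label{eq:split}
\norm{\exp(-\tau B_J)}_q\leq\epsilon^{-CR}(1+M),
\end{equation}
where $M$ is the supremum of $\norm{\exp(-\zeta B_S)}_q$ over $1\leq|S|<k$, $|\zeta|\leq2^d\tau$ and $|\arg\zeta|\leq d\epsilon$.

\medskip\noindent
\textbf{The case $q<q_{k-1}$.} Fix $\epsilon$ so that $(k-1)\phi_q+d\epsilon<\pi/2$. Proposition~\ref{prop:sector} gives $M\leq C$, and~\eqref{eq:split} is the required bound.

\medskip\noindent
\textbf{The case $q=\infty$.} Take $k=2$ and $\epsilon=1/(d\tau)$. By~\eqref{eq:split} it is enough to show $M\leq C\tau$. Write $e^{-\zeta B_j}$ as a Cauchy integral over the boundary of the rectangle $-1/\tau\leq\Re z\leq3$, $|\operatorname{Im}z|\leq3$. There $\Re(-\zeta z)\leq4\cdot2^d$. On three sides $|z|\geq3$, so the resolvent has norm at most $1$. On the left side, $s=-1/z$ has positive real part, and
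\[
(z-B_j)^{-1}=z^{-1}\big(I-s(s+\mathcal A_j)^{-1}\big).
\]
By Lemma~\ref{lem:fredholm}(ii), $\norm{s(s+\mathcal A_j)^{-1}}_\infty\leq|s|/\Re s=|z|\tau$. The resolvent thus has norm at most $2\tau$ on this side, and $M\leq C\tau$.\qed

\subsection{Proof of Theorem~\ref{thm:single} and of Corollary~\ref{cor:shift}}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
The convergence and the upper bound follow from Theorems~\ref{thm:threshold}(i) and~\ref{thm:speed}(ii). For the lower bound, let $q>q_k$ and suppose that $\norm{G_t}_q\leq Ce^{t^\nu}$ for all $t$, with $0<\nu<1/(k+1)$. We derive a contradiction. In this proof, constants may depend on anything except $n$.

Let $y_1=0$ and $y_{n+1}=y_n+2^{-n-1}c_n$. Then $\mu^\star=\mu_\kappa$, where $\kappa(y)=1/c_n$ for $y_n\leq|y|<y_{n+1}$. Choose $\alpha$ as in~\eqref{eq:alpha}, and let $f_n$ be given by Lemma~\ref{lem:quasi} with $(a,b,c)=(y_n,y_{n+1},c_n)$. For $n\geq2$ we have $y_n\leq c_{n-1}=c_n^{1/4}$, so that
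\[
\log N\leq Cc_n^{3/4},\qquad b-a=c_n^{1-o(1)}.
\]
By Lemma~\ref{lem:fredholm}, $B$ has a centered eigenfunction $e_*\in L^2(\mu^\star)$ with eigenvalue $b_*>0$ and $\langle e_*,\sign(\cdot-\frac12)\rangle=1$. Put
\[
\Phi(x)=\prod_{j\leq k}f_n(x_j)\prod_{k<j\leq d}e_*(x_j),\qquad\Lambda=a_0b_*^{d-k}(\lambda/c_n)^k.
\]
Then $\langle G_0,\Phi\rangle=-1$ and $\gamma=-\Re\Lambda\asymp c_n^{-k}$, and~\eqref{eq:telescope} holds as before. Since $\omega=0$, letting $T\to\infty$ in Lemma~\ref{lem:test} gives
\[
1\leq\exp\big(-c_n^{1-o(1)}\big)\int_0^\infty e^{t^\nu-\gamma t}\,\rmd t.
\]
The difference $t^\nu-\gamma t/2$ is positive only for $t<(2/\gamma)^{1/(1-\nu)}$. So the integral is at most
\[
\frac2\gamma\exp\big((2/\gamma)^{\nu/(1-\nu)}\big)\leq\exp\big(Cc_n^{k\nu/(1-\nu)}\big).
\]
As $k\nu/(1-\nu)<1$, this is impossible for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
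We may assume $r<\infty$. Let $q/2$ be the conjugate exponent of $r$, so that $1/r=1-2/q$. Then $r>r_d$ means $q<q_d$, and (i) follows from H\"older's inequality and Theorem~\ref{thm:threshold}(i). If $r<r_d$, then $q>q_d$, and $(G_t^2)$ is unbounded in $L^{q/2}$ by Theorem~\ref{thm:single}. The uniform boundedness principle provides $w_0\in L^r$ with $\sup_t|\langle G_t^2,w_0\rangle|=\infty$. Take $w=|w_0|/\norm{w_0}_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:deep}}

We shrink the support of each covariate until a tree is unlikely to cut it twice.

Consider a completely random tree on $[0,1]$, and let $I_l(x)$ be the cell of $x$ at depth $l$. Since $\int_0^1|I_l(x)|^{-1}\rmd x=2^l$, there is $x_0\in(0,1)$ such that $I_l=I_l(x_0)$ satisfies $\E[|I_l|^{-1}]<\infty$ for all $l$. The map $x\mapsto x_0+\ell(x-x_0)$, $0<\ell<1$, sends $[0,1]$ onto a window of length $\ell$. It sends a given law $\mu$ to a law $\mu^\ell$, and identifies their $L^{q'}$ spaces. Let $L_n^\ell$ be the operator $L_n$ of $\mu^\ell$, and let $B$ be the stump operator of $\mu$. We claim that, in operator norm on $L^{q'}$,
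\begin{equation}\label{eq:shrink}
\ell^{-1}(L_n^\ell-E)\longrightarrow\Big(\sum_{l<n}\E[|I_l|^{-1}]\Big)B\qquad\text{as }\ell\to0.
\end{equation}

Only the cuts inside the window matter. The first of them splits $I_l$ with probability $\ell\,\E[|I_l|^{-1};\,I_l\text{ contains the window}]$, and is then uniform in the window. If there were no further cut in the window, it would contribute $B$ on average to $\Pi_\xi-E$. A further cut in the window forces one of the two leaves adjacent to the first cut to have length at most $\ell$. Given $I_l$, each of these lengths is at least $\operatorname{dist}(x_0,\partial I_l)-\ell$ times a product of at most $n$ independent uniform variables. The conditional probability of a further cut thus tends to $0$. Since $\Pi_\xi$ is a contraction, dominated convergence proves~\eqref{eq:shrink}.

Now let $\mu$ and $f$ be the clipped logistic law and the function used in Section~\ref{sec:lower}, with $k=p$. Give every covariate the law $\mu^\ell$. On $V_{\{1,\dots,p\}}$, only the terms of~\eqref{eq:product} with all $n_j\geq1$ remain. By~\eqref{eq:shrink}, $\ell^{-p}\cL\to a_1B^{\otimes p}$ on this space, where $a_1>0$ does not depend on $\mu$. Under the above identification, take
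\[
F^*=\delta\prod_{j\leq p}\sign(x_j-\tfrac12),\qquad\Phi=\prod_{j\leq p}f(x_j),\qquad\Lambda=a_1(\ell\lambda/c)^p.
\]
If $\ell$ is small enough in terms of $c$, then $\norm{\cL\Phi-\Lambda\Phi}_{q'}\leq C(\ell/c)^pe^{-\epsilon_0c/2}$. Either $\sup_t\norm{G_t}_q$ is infinite, or Lemma~\ref{lem:test} with $T\to\infty$ gives $\delta\leq C(e^{-\epsilon_0c/2}+\delta^2)\sup_t\norm{G_t}_q$. Choose $\delta=e^{-\epsilon_0c/4}$ and let $c\to\infty$.\qed

\appendix

\section{Proofs related to Section~\ref{sec:prelim}}\label{sec:appendix}

\subsection{Proof of Lemmas~\ref{lem:product} and~\ref{lem:softmax}}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Fix $x$ and follow the branch that contains it. Under $Q_0$, the numbers $n_j$ of splits in each coordinate are multinomial. Given these numbers, the sides of the leaf are independent, and the $j$th side is distributed as the cell of $x_j$ in a one-dimensional tree of depth $n_j$. The mean of a product function over a box factorizes, which proves~\eqref{eq:product}.

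Each $L_{j,n}$ is self-adjoint and fixes the constants, so it preserves centered functions. Hence $V_J$ is invariant. On $V_J$ a term vanishes unless $n_j\geq1$ for all $j\in J$. If $|J|=d$, only the term $n_j=\1_J(j)$ is left.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:softmax}]
Let $w_t=\rmd Q_{G_t}/\rmd Q_0$, and put
\[
R_t=\int(1-w_t(\xi))\,\Pi_\xi G_t\,Q_0(\rmd\xi),\qquad\omega(t)=\int|w_t-1|\,\rmd Q_0.
\]
The bound on $R_t$ holds because $\Pi_\xi$ contracts $L^q$. Next,
\begin{equation}\label{eq:energy}
\frac{\rmd}{\rmd t}\norm{G_t}_2^2=-2\int\norm{\Pi_\xi G_t}_2^2\,w_t(\xi)\,Q_0(\rmd\xi),
\end{equation}
so every score is at most $\norm{G_t}_2^2\leq\norm{G_0}_2^2\leq1$. Let $\Sigma\leq K2^d$ be the sum over $v$ and $l$ of the scores in~\eqref{eq:RN}. The product in~\eqref{eq:RN} lies between $e^{-\beta\Sigma}$ and $e^{\beta\Sigma}$. Hence $w_t\geq1/C$ and $\omega(t)\leq C\beta\int\Sigma\,\rmd Q_0^{\otimes K}$.

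Under $Q_0^{\otimes K}$, each proposal at $v$ is uniform and independent of $A_v$, so all $K$ proposals have the same mean score. The scores of the splits of $\xi^1$ at a given level add up to the squared norm of the projection of $G_t$ on the partition of the next level. This is at most $\norm{\Pi_{\xi^1}G_t}_2^2$. Therefore
\[
\omega(t)\leq C\beta Kd\int\norm{\Pi_\xi G_t}_2^2\,Q_0(\rmd\xi)\leq-C\beta\,\frac{\rmd}{\rmd t}\norm{G_t}_2^2,
\]
by~\eqref{eq:energy}. Integration in time gives the bound on $\omega$.

Suppose now that Assumption~\ref{ass:order} holds. It is enough to find a closed subspace of $V\cap L^\infty$ that contains $G_0$ and is mapped into itself by the vector field~\eqref{eq:flow}. Then $G_t\in V$, and $R_t=\frac{\rmd}{\rmd t}G_t+\cL G_t\in V$.

In case (a), $V\cap L^\infty$ is such a subspace by Lemma~\ref{lem:product}. The same is true in case (b), since a stump fitted to a centered function is a centered function of one variable. In case (c), take the bounded functions of $x_J$ that are odd under each of the $d$ reflections. Such a function $G$ has mean zero on a leaf unless the branch splits every coordinate in $J$, and such a branch splits no other coordinate. So $\Pi_\xi G$ depends only on $x_J$. The reflections preserve $\P_X$ and the law of the proposals, cuts almost surely avoid atoms, and $\Delta_{-G}=\Delta_G$. Hence the law of the partition under $Q_G$ is invariant under each reflection, and $\int\Pi_\xi G\,Q_G(\rmd\xi)$ is odd.
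\end{proof}

\subsection{Proof of Lemma~\ref{lem:fredholm} and Proposition~\ref{prop:sector}}

\begin{proof}[Proof of Lemma~\ref{lem:fredholm}]
By~\eqref{eq:B}, $B$ is positive semidefinite with trace $\int\norm{h_u}_2^2\,\rmd u\leq1$. If $f$ is centered and $Bf=0$, then $\int_{(u,1]}f\,\rmd\mu=0$ for almost every $u$. By right continuity this holds for all $u$, so $f=0$.

For $\mathbf u\in[0,1]^n$, let $E_{\mathbf u}$ be the conditional expectation given the intervals cut out by $u_1,\dots,u_n$. Let $\Gram(\mathbf u)\in[0,1]$ be the Gram determinant of $h_{u_1},\dots,h_{u_n}$. For $n=0$ these are $E$ and $1$. We show that, on centered functions and for $D(z)\neq0$,
\begin{align}
D(z)&=\sum_{n\geq0}\frac{z^n}{n!}\int_{[0,1]^n}\Gram(\mathbf u)\,\rmd\mathbf u,\label{eq:det}\\
D(z)(I+zB)^{-1}&=\sum_{n\geq0}\frac{z^n}{n!}\int_{[0,1]^n}\Gram(\mathbf u)\,(I-E_{\mathbf u})\,\rmd\mathbf u.\label{eq:minor}
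\end{align}
Let $T=\int v_x\otimes v_x\,m(\rmd x)$, where the $v_x$ are real vectors of bounded norm and $m$ is a finite complex measure. Fredholm's expansion \citep[Chapter~3]{S05} reads
\[
\det(I+T)=\sum_{n\geq0}\operatorname{tr}(\wedge^nT)=\sum_{n\geq0}\frac1{n!}\int\det\big(\langle v_{x_i},v_{x_j}\rangle\big)_{i,j\leq n}\,m^{\otimes n}(\rmd x).
\]
For $T=zB$ this is~\eqref{eq:det}. Now take $T=zB+s\,f\otimes f$ with $f$ real and centered, and compare the coefficients of $s$. On the left we get $D(z)\langle(I+zB)^{-1}f,f\rangle$. On the right, the Gram determinant of $(h_{u_1},\dots,h_{u_n},f)$ is $\Gram(\mathbf u)$ times the squared distance from $f$ to the span of the $h_{u_i}$. That span consists of the centered functions that are constant between the cuts, so the squared distance is $\langle(I-E_{\mathbf u})f,f\rangle$. Polarization gives~\eqref{eq:minor}.

Since $\norm{I-E_{\mathbf u}}_q\leq2$, point (i) follows. For $z>0$, Equations~\eqref{eq:det} and~\eqref{eq:minor} express $z(z+\mathcal A)^{-1}=I-(I+zB)^{-1}$, on centered functions, as a probability mixture of the $E_{\mathbf u}$. Both $z(z+\mathcal A)^{-1}$ and this mixture fix the constants. So $z(z+\mathcal A)^{-1}$ is a Markov operator, and so is the strong limit $e^{-s\mathcal A}=\lim_n(I+s\mathcal A/n)^{-n}$.
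\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sector}]
We use the following result of \citet[Proposition~11 and Lemma~2]{CD17}. Let $\mathcal A$ be a nonnegative self-adjoint operator on the $L^2$ space of a probability measure, such that $e^{-s\mathcal A}$ contracts every $L^r$, $1\leq r\leq\infty$. If $2\leq q<\infty$ and $f\in L^q$ is orthogonal to $\ker\mathcal A$, then
\[
\norm{\mathcal A^{is}f}_q\leq C_0\,(q-1)(1+|s|)^{1/2}e^{\phi_q|s|}\norm{f}_q,\qquad s\in\mathbb{R},
\]
where $C_0$ is an absolute constant.

By Lemma~\ref{lem:fredholm}(ii) this applies to each $B_j^{-1}$. Write $\zeta=|\zeta|e^{i\alpha}$ and $m=|J|$. The group $U_s=(|\zeta|B_J)^{is}=|\zeta|^{is}\bigotimes_jB_j^{is}$ then satisfies
\begin{equation}\label{eq:BIP}
\norm{U_s}_q\leq C(1+|s|)^{m/2}e^{m\phi_q|s|}.
\end{equation}
In the Mellin inversion formula for the Gamma function, move the line of integration to the imaginary axis. This gives $e^{-x}=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int\Gamma(is)x^{-is}\,\rmd s$ for $\Re x>0$. By the spectral theorem, for $f\in V_J\cap L^q$,
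\[
e^{-\zeta B_J}f=\frac f2+\frac1{2\pi}\int_{\mathbb{R}}\Big(\Gamma(is)e^{\alpha s}-\frac{\1_{|s|<1}}{is}\Big)U_{-s}f\,\rmd s+\frac1{2\pi i}\lim_{\eta\to0}H_\eta f,
\]
where $H_\eta f=\int_{\eta<|s|<1}U_{-s}f\,\frac{\rmd s}s$ and the limit is in $L^2$. The function in parentheses is bounded by $Ce^{-(\pi/2-\alpha_0)|s|}$. By~\eqref{eq:BIP} and the hypothesis, the middle term has $L^q$ norm at most $C\norm{f}_q$.

For the last term we use transference. Let $\psi(s,x)=\1_{|s|\leq2}\,U_sf(x)$. As $U_s$ is bounded on $L^q$ for $|s|\leq2$,
\begin{align*}
\norm{H_\eta f}_q^q&\leq C\int_0^1\norm{U_rH_\eta f}_q^q\,\rmd r
=C\int\!\!\int_0^1\Big|\int_{\eta<|s|<1}\psi(r-s,x)\frac{\rmd s}s\Big|^q\rmd r\,\P_X(\rmd x)\\
&\leq C\int\!\!\int_{\mathbb{R}}|\psi(s,x)|^q\,\rmd s\,\P_X(\rmd x)\leq C\norm{f}_q^q.
\end{align*}
Here we used that the truncated Hilbert transforms are uniformly bounded on $L^q(\mathbb{R})$. Fatou's lemma completes the proof.
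\end{proof}

\subsection{Proof of Lemma~\ref{lem:quasi}}

We regard functions of $g(Z)$ as functions of $Z$. For $u=g(y)$ with $\kappa(y)>0$, the function $h_u$ becomes
\[
\eta_y=e^{y/2}\1_{Z>y}-e^{-y/2}\1_{Z\leq y},
\]
and $B=\int\kappa(y)\,\eta_y\otimes\eta_y\,\rmd y$. Note that $\eta_0=\sign(g(Z)-\frac12)$. Let $\theta=1-2/q=\sin\phi_q$. Since $\mathbb{P}(Z>y)=1/(1+e^y)$, a direct computation gives
\[
\langle\eta_y,\eta_{y'}\rangle=e^{-|y-y'|/2},\qquad\norm{\eta_y}_{q'}\leq2e^{-\theta|y|/2}.
\]
The first identity is the classical time change that turns the standardized Brownian bridge into an Ornstein--Uhlenbeck process \citep{AD52}. For a bounded function $\psi$ supported in $[-b,b]$, put $\mathcal I\psi=\int\psi(y)\eta_y\,\rmd y$. This is a bounded centered function of $g(Z)$, and
\begin{equation}\label{eq:Ibound}
\norm{\mathcal I\psi}_{q'}\leq2\int|\psi(y)|e^{-\theta|y|/2}\,\rmd y.
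\end{equation}
Let $v$ be supported in $[-b,b]$, with a Lipschitz derivative, and let $f=\mathcal I(-v''+v/4)$. The function $e^{-|y|/2}$ is a fundamental solution of $-\partial^2+1/4$. Therefore
\begin{equation}\label{eq:Bf}
\langle f,\eta_y\rangle=v(y),\qquad Bf=\mathcal I(\kappa v).
\end{equation}

Let $u$ now denote the even solution of
\[
u''=\Big(\frac14-\frac{c\kappa}\lambda\Big)u,\qquad u(0)=1,\quad u'(0)=0.
\]
We have $|\lambda|\geq2$ and $\kappa\leq1\leq c$, so the coefficient has modulus at most $c$. Hence $|u(y)|\leq\cosh(y\sqrt c)$ and $|u'(y)|\leq\sqrt c\sinh(y\sqrt c)$ for $y\geq0$. In particular $|u(a)|+|u'(a)|\leq N$ and $\int_0^ac\kappa|u|\leq N$. On $(a,b)$ the coefficient is constant, equal to
\[
\frac14-\frac1\lambda=\sigma^2,\qquad\sigma=\frac12(\sin\alpha+i\cos\alpha).
\]
Since $\theta/2-\Re\sigma=\epsilon_0$, it follows that
\begin{equation}\label{eq:plateau}
\big(|u(y)|+|u'(y)|\big)e^{-\theta y/2}\leq CNe^{-\epsilon_0(y-a)},\qquad a\leq y\leq b.
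\end{equation}

Let $\chi$ be a smooth even cutoff, equal to $1$ for $|y|\leq b-1$ and to $0$ for $|y|\geq b$, with $\chi$, $\chi'$ and $\chi''$ bounded by absolute constants. Take $v=\chi u$, and put $\psi=\chi''u+2\chi'u'$, which is supported in $b-1\leq|y|\leq b$. Then $-v''+v/4=c\kappa v/\lambda-\psi$. By~\eqref{eq:Bf},
\[
\langle f,\eta_0\rangle=1,\qquad f=\mathcal I(c\kappa v/\lambda-\psi),\qquad cBf-\lambda f=\lambda\,\mathcal I\psi.
\]
The two norm estimates now follow from~\eqref{eq:Ibound}, from~\eqref{eq:plateau} and from the bound on $\int_0^ac\kappa|u|$.\qed

\end{document}
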